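\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\ensuremath{{\sf OPT}}}
\newcommand{\DNF}{\ensuremath{{\sf DNF}}}
\newcommand{\DWF}{\ensuremath{{\sf DWF}}}
\newcommand{\TE}{\ensuremath{{\sf TE}_k}}
\newcommand{\RR}{\ensuremath{{\sf RR}(K,s)}}
\newcommand{\CASE}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\title{Tight Bounds for Online Bin Covering with Order-Oblivious Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Bin Covering with Order-Oblivious Advice}
\institute{}
\maketitle

\begin{abstract}
In online bin covering, $n$ items of arbitrary sizes in $]0,1[$ arrive one at a time, and as many bins as possible must be filled to level at least~1. The best published competitive ratio with $O(\log\log n)$ bits of advice is $135/242\approx0.5578$, and it uses an oracle that knows the arrival order. We call advice \emph{order-oblivious} if it depends only on the multiset of items, and we determine its power for deterministic strategies. We show that $O(\log\log n)$ such bits give asymptotic competitive ratio $2/3$, and that no order-oblivious advice whose length is bounded by a function of $n$ gives more, however fast the function grows. We also show that the optimal deterministic ratio is $2-\sqrt2\approx0.5858$ when the strategy knows only the total size of the items.
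\end{abstract}

\section{Introduction}\label{sec:intro}

Bin covering asks us to distribute items with sizes in $]0,1[$ among bins so as to maximize the number of \emph{covered} bins, those that receive a total size of at least~1. The problem is NP-hard~\cite{assmann}.

In the online problem, each item must be placed for good before the next one is seen. Assmann~{\em et~al}.~\cite{assmann} prove that {\em Dual Next Fit\/} (\DNF) is $1/2$-competitive, and Csirik and Totik~\cite{csirik} prove that this is optimal. A better ratio therefore requires some information about the input.

Boyar~{\em et~al}.~\cite{boyar} measure this information in bits of advice from an oracle. For $n$ items, they prove that $o(\log\log n)$ bits do not improve on $1/2$, that $O(\log\log n)$ bits give the ratio $8/15$, and that ratios above $15/16$ require $\Omega(n)$ bits. Brodnik, Nilsson, and Vujovi\'c~\cite{little} raise $8/15$ to $135/242$. The same authors~\cite{exact} reach $2/3$ with $O(\zeta+\log n)$ bits when every item is a rational number of $\zeta$ bits. That advice contains the exact size of an item, so its length is not bounded by any function of~$n$.

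The oracle in these papers sees the input as a sequence. In a packing plant, however, it is much easier to know what is in stock than the order in which it will reach the line. The usual kinds of advance information also ignore the order. Examples are the total size~\cite{albers}, the optimal value~\cite{balogh,ebenlendr}, and the frequencies of the item sizes. Berg and Kamali~\cite{berg} show that correct frequencies give a ratio arbitrarily close to~1 for bin covering if the sizes come from a fixed finite set. We ask what information that ignores the order can achieve when the sizes are arbitrary.

\paragraph*{Our Results.}
We call advice \emph{order-oblivious} if it depends only on the multiset of items. All our strategies and impossibility results are deterministic, and all ratios are asymptotic.
\begin{enumerate}
\item $O(\log\log n)$ bits of order-oblivious advice give the ratio $2/3$ (Theorem~\ref{thm:main}). This improves on $135/242$ with a weaker oracle, and it attains the ratio of~\cite{exact} with no dependence on~$\zeta$.
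\item No strategy with order-oblivious advice of length $f(n)$ has a ratio above $2/3$, for any function $f$ (Theorem~\ref{thm:ramsey}). In contrast, an oracle that knows the order can describe an optimal covering in $O(n\log n)$ bits.
\item If only the total size of the items is known, the optimal ratio is $2-\sqrt2$ (Theorem~\ref{thm:total}). Thus one sum is already enough to exceed $135/242$.
\end{enumerate}
With the lower bound of~\cite{boyar}, the first two results give the order-oblivious advice complexity of every competitive ratio. It is zero up to $1/2$, it is $\Theta(\log\log n)$ on $]1/2,2/3]$, and above $2/3$ it has no bound in terms of~$n$.

\section{Preliminaries}\label{sec:prel}

An input is a sequence $\sigma$ of $n$ real numbers in $]0,1[$. The \emph{load} of a bin is the total size of its items. We write $|{\sf A}(\sigma)|$ for the number of bins covered by a strategy ${\sf A}$, and $m=|\OPT(\sigma)|$ for the optimum. As in~\cite{boyar}, the \emph{asymptotic competitive ratio} of ${\sf A}$ is the supremum of the values $R$ for which
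\[
|{\sf A}(\sigma)|\geq R\cdot m-o(m)
\]
holds on all inputs. The strategy \DNF\ puts items into one bin until that bin is covered and then takes the next bin. {\em Dual Worst Fit\/} (\DWF) puts each item into a least loaded bin of a given set. To \emph{discard} an item is to put it in a bin that we do not count. We write $t^+=\max\{t,0\}$.

Advice is written by an oracle on an infinite tape before the first item arrives. A strategy \emph{uses $f(n)$ bits} if it reads at most the first $f(n)$ bits of the tape on every input of length~$n$. The advice is \emph{order-oblivious} if all permutations of an input receive the same tape. The strategy must meet its guarantee for each of these permutations.

\paragraph*{Weights.}
Following~\cite{little}, items of size at least $1/2$ are \emph{2-items} and the others are \emph{small}. The \emph{deficit} of a 2-item $v$ is $\delta(v)=1-v$. For a threshold $0<d\leq1/2$, give a small item $x$ and a 2-item $v$ the weights
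\[
w_d(x)=\frac{\min\{x,d\}}{d},\qquad w_d(v)=2-\frac{\min\{\delta(v),d\}}{d}.
\]

\begin{lemma}\label{lem:weight}
For every $0<d\leq1/2$, the total weight of the input is at least~$2m$.
\end{lemma}
\begin{proof}
We show that a covered bin has weight at least~2. This is clear if it has two 2-items. If it has exactly one 2-item $v$, its small items satisfy $\sum\min\{x,d\}\geq\min\{\delta(v),d\}$. If it has none, we use $w_d(x)\geq2x$.
\qed
\end{proof}

\section{Previous Strategies and the Role of the Arrival Order}\label{sec:previous}

The strategies in~\cite{boyar,exact,little} share one plan. They fill some \emph{reserved} bins with small items up to a threshold $d$, complete them with \emph{good} 2-items of deficit at most $d$, and pack the other 2-items in pairs. The difficulty is to recognize the good items. In~\cite{exact}, the oracle sends $d$ exactly. In~\cite{boyar,little}, it names a block of the sequence that contains many good items, and the strategy picks the largest items of that block.

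An order-oblivious oracle cannot name such a block. We show that, if its advice is bounded in terms of $n$, the ratio cannot exceed $2/3$. The first tool is the adaptive bisection known from bin packing; see Balogh~{\em et~al}.~\cite{balogh} and the references there.

\begin{lemma}\label{lem:bisect}
Let $H$ be a set of $2^N-1$ positive integers, let $0<\eta\leq1/2$, and fix a condition on the way an item is placed. Against any deterministic strategy, an adversary can present $N$ items $1-\eta^e$, with distinct exponents $e\in H$, such that every item whose placement satisfies the condition has a smaller exponent than every item whose placement does not.
\end{lemma}
\begin{proof}
The adversary uses the median of the remaining exponents. It then keeps the larger exponents if the condition is satisfied, and the smaller ones otherwise.
\qed
\end{proof}

We always take $\eta\leq1/(4N)$. Then any $N$ numbers $\eta^{e'}$ with $e'>e\geq0$ sum to less than~$\eta^e$.

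The second tool is Ramsey's theorem~\cite{ramsey}: if the $N$-element sets of positive integers are colored with finitely many colors, then some infinite set has all its $N$-element subsets in one color. We use it much as Yao~\cite{yao} does for searching in tables.

\begin{theorem}\label{thm:ramsey}
Let $f$ be any function and let ${\sf A}$ be a deterministic strategy using $f(n)$ bits of order-oblivious advice. For every integer $k\geq1$ there is an input $\sigma$ of $6k$ rational items with $|\OPT(\sigma)|=3k$ and $|{\sf A}(\sigma)|\leq2k$.
\end{theorem}
\begin{proof}
Let $N=3k$ and $\eta=1/(4N)$. For a set $E$ of $N$ positive integers, let the multiset $I(E)$ consist of
\begin{enumerate}
\item $k$ items of size $\eta$,
\item an item of size $1-\eta^e$ for each $e\in E$, and
\item an item of size $\eta^e$ for each of the $2k$ largest $e\in E$.
\end{enumerate}
The small items sum to less than~1, so every covered bin contains a 2-item. Each 2-item can be completed by a small item of its own, so the optimum is~$3k$.

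Color $E$ by the first $f(6k)$ bits of the tape for $I(E)$. By Ramsey's theorem, there is a set $H$ of $2^N-1$ integers whose $N$-element subsets all have the same color~$\varphi$. The adversary plays against ${\sf A}$ with advice~$\varphi$. It presents the $k$ items of size $\eta$. It then applies Lemma~\ref{lem:bisect} with the condition that the item is put into an empty bin, and we call such an item \emph{exposed}. This determines a set $E\subseteq H$. Finally, it presents the remaining items of~$I(E)$. The oracle's advice for this input is indeed~$\varphi$.

If fewer than $k$ items are exposed, the 2-items lie in fewer than $2k$ bins, and we are done. Otherwise, the $k$ 2-items with the smallest exponents are all exposed. They lie in different bins, and these bins contain no item of the first group. All the items of the third group together are too small to complete one of them. Hence every covered bin contains one of the other $2k$ 2-items.
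\qed
\end{proof}

The items in this proof may have very long representations. Some growth is necessary, since $O(n\zeta)$ bits describe a whole multiset of $\zeta$-bit items. The theorem says that, above $2/3$, the length of order-oblivious advice must depend on the precision of the items.

\section{An Optimal Strategy with Order-Oblivious Advice}\label{sec:strategy}

We now present the \emph{threshold estimation} strategy \TE, for an integer $k\geq2$. It uses reserved bins, \DWF, and a division of the small items into black and white, all of which come from Boyar~{\em et~al}.~\cite{boyar}.

The new ingredient is the way it learns the threshold~$d$. Even the order of magnitude of $d$ is too expensive to send, so the oracle sends its exponent modulo~$k^2$. This leaves a sequence of widely separated candidates. The strategy moves upwards through them as small items arrive, and it never passes~$d$. Whatever it spends on a wrong candidate is negligible on the scale of~$d$.

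Let $\epsilon=1/k$ and $\Delta=\epsilon m+1$. All constants hidden by $O(\cdot)$ are absolute. Let $L\leq2m+1$ be the number of 2-items.

The \emph{grid} consists of the values $\gamma_i=(1+\epsilon)^{-i}/2$, for $i\geq0$. The strategy rounds every deficit up to the grid. In this section, deficits and coverage refer to the rounded items, which are no larger than the real ones. Rounding lowers the weight of a 2-item by at most $\epsilon$, so by Lemma~\ref{lem:weight} the total weight remains at least $2m-O(\Delta)$.

\subsection{The Advice}

Let $U$ be the largest power of two not exceeding $\max\{1,\epsilon m\}$. Let $\lfloor\cdot\rfloor_U$ and $\lceil\cdot\rceil_U$ denote rounding to multiples of~$U$. Define
\[
K=\big\lfloor\min\{L,2m/3\}\big\rfloor_U,\qquad
z=\big\lfloor(2m/3-L)^+\big\rfloor_U,\qquad
c=\big\lfloor(2K-L)^+\big\rfloor_U.
\]
Then
\begin{equation}\label{eq:target}
2m/3-2U\leq z+K\leq2m/3.
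\end{equation}
We aim to cover $z$ bins with small items alone and $K$ bins that contain 2-items. About $c$ of the latter must manage with a single 2-item.

The strategy gives the first small items to \DNF\ until $z$ bins are covered. If $z>0$, the small items have total size at least $m-L\geq3z/2$. So this succeeds, and it consumes a total size of at most $3z/2$. If $K=0$, nothing more is needed. Assume from now on that $K>0$, and let ``small item'' refer only to those not given to \DNF. Put
\[
W(y)=\sum_{x\text{ small}}\frac{\min\{x,y\}}{y}.
\]

\emph{Rank} the 2-items by increasing deficit, breaking ties by arrival. Let $\delta_K$ be the deficit of the item of rank~$K$. If $L<2m/3$, let $d=1/2$. Otherwise, let $d$ be the largest grid value such that
\[
d\leq\delta_K\qquad\text{or}\qquad W(d)\geq2K.
\]
In both cases $d\geq\delta_K$. Define
\[
b=\big\lceil\,\big|\{x\text{ small}:x>d\}\big|\,\big\rceil_U,\qquad
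\tau=\big\lceil\big(K-\big|\{v:\delta(v)<d\}\big|\big)^+\big\rceil_U.
\]
The advice consists of $k$, $U$, $K$, $z$, $c$, $b$, $\tau$, and the residue modulo $k^2$ of the grid index of~$d$. It is order-oblivious. Indeed, if $L\geq2m/3$, then $z=0$ and $W$ depends only on the multiset. If $L<2m/3$, then $d=1/2$ and $b=0$ in every order.

The \emph{candidates} are the grid values whose index has the given residue. Consecutive candidates differ by the factor $(1+\epsilon)^{k^2}>1/\epsilon$. A 2-item is \emph{$y$-good} if its deficit is less than $y$, or if it is among the first $\tau$ items to arrive with deficit exactly~$y$. The strategy can test this online for any given~$y$. We say \emph{good} for $d$-good. The good items form an initial segment of the ranking, and a $y$-good item is good if $y\leq d$.

\begin{lemma}\label{lem:supply}
There are at least $K$ good items. Every set $Y$ of at most $K$ good items satisfies
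\[
W(d)\geq2K-L+\sum_{v\in Y}\frac{\delta(v)}{d}-O(\Delta).
\]
\end{lemma}
\begin{proof}
The first claim follows from $d\geq\delta_K$ and the choice of~$\tau$. If $W(d)\geq2K$, the second claim follows from $L\geq K$.

Otherwise, $d=\delta_K$ or $L<2m/3$. In both cases there are fewer than $K+U$ good items. A good item $v$ has weight $2-\delta(v)/d$, and any other 2-item has weight~1. The items given to \DNF\ have weight at most $3z$, since $d=1/2$ when $z>0$. Hence
\[
2m-O(\Delta)\leq3z+W(d)+L+K+U-\sum_{v\in Y}\frac{\delta(v)}{d}.
\]
By~(\ref{eq:target}) we have $2m-3z\geq3K$, and the claim follows.
\qed
\end{proof}

\subsection{Estimating the Threshold}

The strategy keeps an estimate $y$, initially~0. It updates $y$ whenever a small item arrives, before placing that item. It leaves out the $b$ largest small items seen so far. If no items remain, $y$ stays~0. Otherwise, let $x^*$ be the largest remaining size and $V$ the total remaining size. Then $y$ is the smallest candidate with
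\[
y\geq\max\{x^*,V/(3K)\},
\]
or the largest candidate if there is no such value. The estimate never decreases. A \emph{phase} is a maximal period in which it is constant.

\begin{lemma}\label{lem:estimate}
We have $b\leq3K+U$, and $y\leq d$ at all times. Among the small items placed while $y<d$, at most $b$ are larger than $\epsilon d$, and the others have total size $O(\Delta)\cdot d$.
\end{lemma}
\begin{proof}
If $d=1/2$, then $b=0$ and $d$ is the largest candidate. If $d<1/2$, then $W\big((1+\epsilon)d\big)<2K$ by the choice of $d$, so $\sum\min\{x,d\}\leq3Kd$. This gives the bound on~$b$. The items left out include all those larger than $d$. Thus $x^*\leq d$ and $V\leq3Kd$, which gives $y\leq d$.

While $y<d$, we have $y<\epsilon d$. Apart from the $b$ items left out, the small items seen then have size at most $\epsilon d$ each and total size at most $3K\epsilon d$. So the items of size at most $\epsilon d$ sum to at most $(3K+b)\epsilon d$.
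\qed
\end{proof}

\subsection{Placing the Items}

The first $K$ 2-items to arrive are \emph{bottoms}, and the others are \emph{tops}. The bottoms go into different bins. Among the uncovered bins that contain a bottom, at most one is \emph{active}, and it stays active until it is covered. The others are \emph{waiting}. The deficit of such a bin means the deficit of its bottom, whatever else the bin contains.

The strategy also keeps a \emph{store} of small items, each alone in a bin, and a set of \emph{reserved} bins without 2-items. Both are empty at first.

\subsubsection{Starting a Phase.}
When $y$ increases, the old reserved bins are abandoned and all items of size at most $y$ leave the store. Let $g$ be the number of bottoms seen so far that are $y$-good for the new~$y$. The strategy reserves $(c-g)^+$ bins. It takes the bins of the items that just left the store, largest item first, and adds empty bins if there are too few. Items that left the store and are not taken are \emph{lost}.

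\subsubsection{Placing the 2-items.}
A bottom $v$ first selects a bin~$B(v)$.
\begin{itemize}
\item If $v$ is $y$-good and there is a reserved bin, then $B(v)$ is a least loaded reserved bin among those of load at least $\delta(v)$, or any reserved bin if none has that load. The bin $B(v)$ ceases to be reserved.
\item Otherwise, $B(v)$ is a new empty bin.
\end{itemize}
If the load of $B(v)$ is less than $\delta(v)$ and some stored item has size at least $\delta(v)$, then $v$ joins that item, which leaves the store, and $B(v)$ is abandoned. In all other cases $v$ is put into~$B(v)$.

A top is put into the waiting bin whose bottom is last in the ranking. It is discarded if no bin is waiting.

\subsubsection{Placing the Small Items.}
A small item $x$ is \emph{black} if $x>y$ when it is placed, and \emph{white} otherwise.

A black item is put into a waiting bin of deficit at most $x$ if there is one. Otherwise it is stored.

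When a white item arrives and no bin is active, a waiting bin with a $y$-good bottom becomes active, if there is one. The item is then put into the active bin. If there is still no active bin, it is put into a reserved bin by \DWF. If there is no reserved bin either, it is discarded.

\smallskip
The rules maintain two properties.
\begin{description}
\item[Property~I.] Every stored item is smaller than the deficit of every waiting bin.
\item[Property~II.] The loads of any two reserved bins differ by at most~$y$.
\end{description}
Property~I is checked whenever an item is stored or a bin starts to wait. Property~II holds at the start of a phase and is preserved by \DWF.

\subsection{Analysis}

\begin{lemma}\label{lem:core}
The strategy \TE\ covers at least $K-O(\Delta)$ bins that contain 2-items.
\end{lemma}
\begin{proof}
If no bin is waiting at the end, then at least $K-1$ such bins are covered. So assume that the bin of some bottom $v^*$ is waiting at the end. It has been waiting ever since $v^*$ arrived. Each of the $L-K$ tops was therefore placed on a bottom ranked after~$v^*$. Thus $v^*$ has rank at most $K$ and is good.

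A \emph{single} is a covered bin with exactly one 2-item. Let $F$ be the final number of singles. The strategy covers $F+L-K$ bins with 2-items, so we must show that
\begin{equation}\label{eq:goal}
F\geq2K-L-O(\Delta).
\end{equation}
This is clear if $F\geq c$. Assume that $F<c$. Then $0<c\leq2K-L$. There are at least $K$ good items and only $L-K$ tops, so at least $c$ bottoms are good.

The \emph{final phase} is the one with $y=d$. If there is none, we start it after the last item, which changes no placement. Items placed before the final phase are \emph{early}. In the final phase, the number of reserved bins is always $(c-g')^+$, where $g'$ is the number of good bottoms so far. Hence every reserved bin of this phase is eventually selected by a good bottom.

A small item larger than $d$ is black, and it never leaves the store at the start of a phase. By Property~I and $\delta(v^*)\leq d$, it is not in the store at the end. So every such item lies in a single of its own.

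We now bound the amount of small items in four steps.

\CASE{Step 1}
\emph{No white item is discarded in the final phase.}
When a white item is discarded, at least $c$ good bottoms have arrived and all their bins are covered. In particular, $v^*$ has not arrived, so no top has arrived either. These bins are then singles, contradicting $F<c$.

\CASE{Step 2}
\emph{A reserved bin selected by $v$ in the final phase has load at most $\delta(v)+d$ at that time.}
If some reserved bin has load less than $\delta(v)$, this follows from Property~II. Otherwise, $B(v)$ is a least loaded reserved bin. It is enough to rule out that all reserved bins have load greater than~$d$.

Suppose they do, and suppose that an earlier good bottom $u$ lies in an uncovered bin. Consider the arrival of $u$ or the start of the final phase, whichever is later. At that moment all reserved bins had load at most~$d$. Since then, every white item has gone to an active bin, so these loads have not changed. This is a contradiction. Thus all earlier good bottoms lie in covered bins. These bins are singles, because no top has arrived. The item $v$ and the following good bottoms, up to the $c^{\rm th}$, each cover a reserved bin. This again contradicts $F<c$.

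\CASE{Step 3}
\emph{The lost items.}
Consider the start of the final phase. Let $g$ be the number of early good bottoms. Let $h$ be the number of items in $]\epsilon d,d]$ that leave the store at this moment. At most $(h+g-c)^+$ of them are lost. Let $r$ be the number of small items larger than $d$ that are not early. At least $b-U-r$ early small items are larger than $d$, so Lemma~\ref{lem:estimate} gives $h\leq r+U$.

Call an early good bottom a \emph{payer} if its bin is not a single at the start of the final phase and is never active during that phase. An active bin receives only white items. So, with at most one exception, each early good bottom that is not a payer ends in a single that contains none of the $r$ items above. The number of such bottoms is at most $F-r+1\leq c-r$. The number of payers is therefore at least
\[
g-c+r\geq h+g-c-U.
\]

Just before the final phase, the bin of a payer is either waiting or covered by a top. In the latter case, the bin of $v^*$ is already waiting, and the payer has deficit at least $\delta(v^*)$. In both cases, Property~I shows that the payer's deficit exceeds each of the $h$ items. We can thus charge all but $U$ of the lost ones to the deficits of distinct payers.

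\CASE{Step 4}
\emph{Summing up.}
An early small item larger than $\epsilon d$ is black and does not leave the store at the start of any phase before the final one. Together with Step~1, this shows that every small item is of one of the following kinds. We bound the contribution of each kind to $d\cdot W(d)=\sum\min\{x,d\}$.
\begin{enumerate}
\item Early items of size at most $\epsilon d$. They contribute $O(\Delta)\cdot d$ by Lemma~\ref{lem:estimate}.
\item Black items that are put into a waiting bin, or are joined by a bottom while stored. Each contributes at most $d$, which we charge to its single.
\item Lost items in $]\epsilon d,d]$. By Step~3, they contribute at most $Ud$ plus the sum of the deficits of the payers.
\item Items that lie in a reserved bin of the final phase, or are put into an active bin during that phase. Each lies in $B(v)$ for a good bottom $v$ that is not a payer. If $B(v)$ is covered by the arrival of $v$ or of a white item, its small items sum to at most $\delta(v)+d$; in the first case this is Step~2. The bin is then a single with no item of the second kind, and we charge $d$ to it. Otherwise, the items of the present kind in $B(v)$ sum to less than~$\delta(v)$.
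\end{enumerate}
Each single is charged at most $d$, and the deficit of each good bottom is used at most once. With $Y$ the set of good bottoms, we get
\[
W(d)\leq F+\sum_{v\in Y}\frac{\delta(v)}{d}+O(\Delta).
\]
Lemma~\ref{lem:supply} now gives~(\ref{eq:goal}).
\qed
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic strategy that uses $O(\log\log n)$ bits of order-oblivious advice and covers at least
\[
\Big(\frac23-O\Big(\frac1{\log n}\Big)\Big)\cdot|\OPT(\sigma)|-O(1)
\]
bins on every input. Its asymptotic competitive ratio is~$2/3$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:core} and~(\ref{eq:target}), \TE\ covers at least $2m/3-O(m/k+1)$ bins. The oracle sends $\log U$ in $O(\log\log n)$ bits. The values $K,z,c,b,\tau$ are multiples of $U$ and are $O(kU)$. They, the residue, and $k$ take $O(\log k)$ bits in a self-delimiting code. Choose $k=\lceil\log n\rceil+2$. The ratio is not larger than $2/3$ by Theorem~\ref{thm:ramsey}.
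\qed
\end{proof}

Boyar~{\em et~al}.~\cite{boyar} prove that no strategy with $o(\log\log n)$ bits of advice has a ratio above $1/2$. With \DNF\ and Theorems~\ref{thm:ramsey} and~\ref{thm:main}, this gives the full classification.

\begin{corollary}
To achieve asymptotic competitive ratio $R$, a deterministic strategy needs no advice if $R\leq1/2$, and $\Theta(\log\log n)$ bits of order-oblivious advice if $1/2<R\leq2/3$. If $R>2/3$, no number of order-oblivious bits bounded by a function of $n$ suffices.
\end{corollary}

\section{Knowing Only the Total Size}\label{sec:total}

Let $S$ be the total size of the input. We describe a \emph{reserve and release} strategy \RR, for integers $s\geq1$ and $K\geq3s$ with $S\geq2K-s$. Items are not rounded in this section.

\subsection{Placing the Items}

The strategy uses $K$ bins and stops if all of them are covered. Initially, $s$ bins are \emph{reserved} and the others are \emph{free}. A bin is now called \emph{waiting} if it holds one 2-item and nothing else. \emph{Stage~1} lasts until there is no free bin for the first time, and \emph{Stage~2} follows.

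There are also up to four \emph{working} bins, called the \emph{new}, \emph{spare}, \emph{coarse}, and \emph{fine} bin. When a new or spare bin is needed and there is none, a free bin takes the role. When a coarse or fine bin is needed and there is none, a waiting bin of smallest deficit takes the role. Spare, coarse, and fine bins keep their roles until they are covered.

Let $a$ be the smallest deficit of a waiting bin, or $2/3$ if no bin is waiting. Let $\lambda$ be the minimum over the loads of the reserved bins and the deficits of the waiting bins. For a bin $B$ that is or has been reserved, let $\ell(B)$ be its latest load while reserved. Let $\Pi=\sum\big(1-\ell(B)\big)$, summed over all these bins.

A small item $x$ is placed by the first rule that applies.
\begin{description}
\item[S1.] Suppose that $\lambda+x<a$. In Stage~1 with $\Pi<s$, put $x$ into the new bin, which becomes reserved if its load is now at least~$\lambda$. Otherwise, put $x$ into a least loaded reserved bin.
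\item[S2.] If some bin is waiting, put $x$ into the coarse bin if $x\geq\lambda$, and into the fine bin if $x<\lambda$.
\item[S3.] Put $x$ into the spare bin.
\end{description}
A 2-item $v$ is placed by the first rule that applies.
\begin{description}
\item[L1.] If $v$ would cover some reserved bin, put it into a least loaded such bin, which first ceases to be reserved.
\item[L2.] If there is a reserved bin and also a free bin, put $v$ into a free bin.
\item[L3.] Put $v$ into a waiting bin of largest deficit, forming a \emph{pair}. If there is a reserved bin, \emph{release} a least loaded one.
\end{description}
To release a bin is to declare it free and to book its items to the pair just formed. From then on, contents, loads, weights, and coverage are understood according to this booking. A bin that is covered in this sense is really covered.

These rules are given up as soon as there is no reserved bin in Stage~1, or no waiting bin in Stage~2. The remaining items are placed by the \emph{endgame}. An item that would cover a reserved bin is put into such a bin. The other items are packed by \DNF, which takes the reserved bins in order of increasing load and then the remaining uncovered bins. A bin ceases to be reserved when the endgame uses it.

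Before the endgame the rules are well defined: S1 applies only if a reserved bin exists, S3 only in Stage~1, and L3 only in Stage~2. Stage~2 creates no reserved bins and has at most one free bin at a time. The following properties hold before the endgame.
\begin{description}
\item[Property~III.] Every reserved bin has load less than $a$. Without its last item, it has load at most~$\lambda$.
\item[Property~IV.] The value $\lambda$ never decreases.
\item[Property~V.] We have $\Pi\leq s+1$, and $\Pi\geq s-1/2$ in Stage~1.
\end{description}
Indeed, S1 adds $x$ to a bin of load at most $\lambda$. A bin becomes reserved only with load at least $\lambda$. A bin starts to wait only if a reserved bin exists and the deficit exceeds all reserved loads. Finally, $\Pi$ increases only when $\Pi<s$, and in Stage~1 it decreases only when $\Pi\geq s$.

\subsection{Analysis}

Let $A$ be the number of covered bins. We may assume that $A<K$, so that all items have been placed. The \emph{slack} of a bin at the end is $2$ minus its load if it is covered, and $1$ minus its load otherwise.

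Consider a pair whose first and second 2-items have deficits $\delta$ and $\delta'$, and to which a load $\ell\geq0$ was booked. Property~III and the failure of L1 give $\delta,\delta'>\ell$. Its slack is thus
\begin{equation}\label{eq:pair}
\delta+\delta'-\ell>\delta>\ell.
\end{equation}
All other bins also have nonnegative slack, since items enter only uncovered bins. The total slack is $\Gamma=K+A-S$, and therefore
\begin{equation}\label{eq:slack}
A\geq K-s+\Gamma\geq K-s.
\end{equation}

\begin{lemma}\label{lem:volume}
Let $t$ be a moment in Stage~2, not later than the start of the endgame, such that every application of L3 before $t$ released a bin. Suppose that every bin waiting at time $t$ later becomes a coarse or fine bin. Then $A\geq K-O(1)$.
\end{lemma}
\begin{proof}
Let $P$ be the number of bins that are ever reserved. To each such bin $B$, with at most one exception, we assign a separate bin of slack at least $\min\{\ell(B),1-\ell(B)\}$. This is at least $\ell(B)/2$, since $\ell(B)<2/3$.

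If $B$ is released, we assign the pair formed at that time and use~(\ref{eq:pair}). Otherwise we assign $B$ itself. If $B$ stays reserved, or is covered by one further item, its slack is at least $1-\ell(B)$. The remaining case is that $B$ is taken by \DNF\ in the endgame. Unless it is the last reserved bin so taken, its last item would not have covered some reserved bin of load at least $\ell(B)$. Its slack is then at least~$\ell(B)$.

Suppose that $j$ bins have been released by time~$t$. At that time, $K-P+j$ bins have been released or have never been reserved, and exactly $j$ of them are pairs. All but $O(1)$ of the other $K-P$ end as covered spare, coarse, or fine bins. Each of these is covered by a small item and has slack at least $1/2$. None of them was assigned above. Hence
\[
\Gamma\geq\frac{K-P}{2}+\sum_B\frac{\ell(B)}2-O(1)=\frac{K-\Pi}{2}-O(1)\geq s-O(1),
\]
by Property~V and $K\geq3s$. Now apply~(\ref{eq:slack}).
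\qed
\end{proof}

\begin{lemma}\label{lem:rr}
If $K\geq3s$ and $S\geq2K-s$, then \RR\ covers
\[
A\geq\min\Big\{K,\frac{2m-s}{3}\Big\}-O(1)
\]
bins.
\end{lemma}
\begin{proof}
We distinguish three cases.

\CASE{Case 1}
The input ends, or the endgame starts, in Stage~1. Every bin $B$ that was ever reserved is then still reserved or was covered by L1, so its slack is at least $1-\ell(B)$. Thus $\Gamma\geq\Pi\geq s-1/2$, and~(\ref{eq:slack}) proves the claim.

\CASE{Case 2}
Stage~2 reaches a moment with no waiting bin. If no reserved bin is left, all but $O(1)$ bins are covered. Otherwise, Lemma~\ref{lem:volume} applies at the first such moment.

\CASE{Case 3}
The endgame never starts, and the input ends in Stage~2 with a waiting bin. Let $d\leq1/2$ be the final value of~$a$. By Property~IV, $\lambda\leq d$ at all times.

Suppose that L3 is ever applied to a waiting bin of deficit less than $d$. Let $t$ be the moment just after the last such application. All bins waiting at time $t$ have deficit less than~$d$. They are neither paired later nor waiting at the end, so they become coarse or fine bins. Moreover, L2 is applied after $t$, so a reserved bin existed at all times up to~$t$. Lemma~\ref{lem:volume} then proves the claim. We may therefore assume that the first item of every pair has deficit at least~$d$.

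Apart from the free and working bins at the end, the bins satisfy the following bounds for the weights~$w_d$.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
bin & weight at most & slack at least\\
\hline
waiting & $1$ & $d$\\
reserved & $1$ & $1/2$\\
pair & $3$ & $d$\\
covered by L1 & $3$ & $1/3$\\
covered as coarse bin & $3$ & $1/2$\\
covered as fine bin & $4$ & $1-d$\\
covered as spare bin & $3$, if $d<1/3$ & $1/2$\\
\hline
\end{tabular}
\end{center}
The first two rows follow from the definition of $d$ and Property~III. The other slack bounds follow from~(\ref{eq:pair}), from Property~III, and from the size of the last item in the bin. We verify the other weights, with $\lambda$ taken at the time of the placement in question.
\begin{itemize}
\item In a pair, the first item has weight~1. The booked load $\ell\leq d$ has weight $\ell/d$, and the second item has weight at most $2-\ell/d$.
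\item If L1 uses a least loaded reserved bin, its small items have weight at most~1. Otherwise $\delta(v)>\lambda$, so $w_d(v)\leq2-\lambda/d$. The small items then have weight at most $\lambda/d+1$ by Property~III.
\item The first small item $x$ in a coarse bin of deficit $\delta$ satisfies $x+\lambda\geq\delta$. By Property~IV, a second small item covers the bin. If a second one is needed, then $x<\delta$, so $x$ and the 2-item together have weight at most~2.
\item The first small item $x$ in a fine bin of deficit $\delta$ satisfies $\delta\leq x+\lambda<2d$. All small items in the bin are less than $d$, so they sum to less than $\delta+d$. The weight is at most $3+(\delta-d)^+/d\leq4$.
\item An item in a spare bin has size at least $2/3-\lambda$. If $d<1/3$, three such items cover the bin.
\end{itemize}

If $d\geq1/3$, the table gives $\Gamma\geq K/3-O(1)\geq s-O(1)$, and~(\ref{eq:slack}) proves the claim. So let $d<1/3$. Let $u=K-A$, and let $q$ be the number of bins covered as fine bins. The table gives $\Gamma\geq dK+(1-2d)q-O(1)$, and~(\ref{eq:slack}) gives $u\leq s-\Gamma$. Thus
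\[
(1-2d)(u+q)\leq s-dK+O(1)\leq(1-2d)s+O(1),
\]
and so $u+q\leq s+O(1)$.

The working bins have total weight $O(1)$: the bounds above apply to three of them, and the new bin has load at most~$d$. Lemma~\ref{lem:weight} now gives
\[
2m\leq3A+q+u+O(1)\leq3A+s+O(1),
\]
as required.
\qed
\end{proof}

\begin{theorem}\label{thm:total}
The optimal asymptotic competitive ratio of a deterministic strategy that is told only the total size of the items is $2-\sqrt2$. Moreover, any number $N$ with $(1-\epsilon)S\leq N\leq S$ suffices to cover $(1-\epsilon)(2-\sqrt2)\cdot|\OPT(\sigma)|-O(1)$ bins.
\end{theorem}
\begin{proof}
Run \RR\ with
\[
K=\big\lfloor(2-\sqrt2)N\big\rfloor,\qquad s=\big\lceil(\sqrt2-1)^2N\big\rceil.
\]
Then $2K-s\leq N\leq S$. Also $K\geq3s\geq3$, unless $N$ is bounded by a constant, in which case there is nothing to prove.

If the minimum in Lemma~\ref{lem:rr} is $K$, the claim follows from $S\geq m$. Otherwise $2m\leq3A+s+O(1)$. By~(\ref{eq:slack}), $A\geq(\sqrt2-1)N-2$, so $s\leq(\sqrt2-1)A+O(1)$. Hence $2m\leq(2+\sqrt2)A+O(1)$, that is, $A\geq(2-\sqrt2)m-O(1)$.

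For the impossibility result, the adversary announces an integer total size $N$ and sets $\eta=1/(4N)$. It applies Lemma~\ref{lem:bisect} with the condition that the item is put into a bin without a 2-item. Suppose that $\beta N$ items are placed in this way, and call them \emph{first} items. The adversary has two continuations. Both give total size exactly $N$, and in both the small items sum to less than~1.
\begin{enumerate}
\item It presents an item of size $\delta(v)$ for every 2-item $v$. The optimum is $N$, and the strategy covers at most $\beta N$ bins.
\item It presents an item of size $\delta(v)$ for every 2-item $v$ that is not a first item. It ends with one item whose size is the sum of the deficits of the first items. The optimum is at least $(1-\beta)N+\lfloor\beta N/2\rfloor$. A bin with only one 2-item can be covered only with the help of the last item, so the strategy covers at most $(1-\beta)N+1$ bins.
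\end{enumerate}
On one of these inputs, the strategy covers a fraction of the optimum that is at most
\[
\min\Big\{\beta,\frac{1-\beta}{1-\beta/2}\Big\}+O(1/N).
\]
The first term increases with $\beta$, the second decreases, and they are equal at $\beta=2-\sqrt2$.
\qed
\end{proof}

In particular, an $O(\log\log n)$-bit floating point approximation of $S$ gives the ratio $2-\sqrt2$. The same strategy also applies when the optimal value is known.

\begin{corollary}\label{cor:opt}
The optimal asymptotic competitive ratio of a deterministic strategy that is told only $|\OPT(\sigma)|$ lies between $3/5$ and~$2/3$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:rr} with $s=\lfloor m/5\rfloor$ and $K=3s$. The upper bound is a special case of Theorem~\ref{thm:ramsey}.
\qed
\end{proof}

\section{Conclusions}

For deterministic online bin covering, the total size of the items gives the ratio $2-\sqrt2$, and $O(\log\log n)$ well-chosen bits about their multiset give $2/3$. Neither value can be improved in its model. To go beyond $2/3$, the advice must depend on the arrival order or grow with the precision of the items.

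We have not closed the gap in Corollary~\ref{cor:opt}, and it would be interesting to know whether the optimal value alone gives $2/3$. Our impossibility proofs adapt the input to the decisions of the strategy, so they also leave open the optimal ratios of randomized strategies in both models.

\end{document}
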